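\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,bbm}

\newcommand{\trace}{\operatorname{tr}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbbm{1}_{#1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bK}{\mathbf{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Robust adaptive Metropolis on arbitrary targets]{Robust adaptive
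Metropolis with Student proposals: a speed limit for stability on every target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust adaptive Metropolis (RAM) algorithm of Vihola
[Stat.\ Comput.\ 22 (2012) 997--1008] was conjectured to have a stable point
for every target and to be stable without constraints. We study it with a
Student proposal and with no assumption on the target density. A stable point
always exists. If the step sizes are $\eta_n=c/n$, with $c$ below a constant
that depends only on the dimension and the proposal, then on every target the
unmodified algorithm is stable, its shape matrix approaches the set of stable
points, and the strong law of large numbers holds for all integrable
functions. The order $1/n$ is sharp. In dimension one and for target
acceptance rates below $1/2$, every square summable sequence with
$n\eta_n\to\infty$ admits a bounded, compactly supported target on which, with
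probability close to one, the algorithm collapses and the strong law fails.
For the customary step sizes $n^{-\gamma}$ we prove stability, convergence to
the set of stable points and the strong law for bounded functions on the
event that the longest regeneration tour is
$O(n^{\gamma}(\log n)^{-3/2})$. A data-driven cap on the step size gives
stability on every target.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Markov chain Monte Carlo (MCMC) estimates the mean of a function $f$ under a
probability density $\pi$ on $\R^d$ from a simulated sequence
$(X_n)_{n\ge1}$, relying on the almost sure convergence
\begin{equation}
  \frac1n\sum_{k=1}^n f(X_k)\xrightarrow{n\to\infty}
  \pi(f)\defeq\int_{\R^d}f(x)\pi(x)\ud x .
  \label{eq:slln}
\end{equation}
For the random walk Metropolis algorithm with a fixed, everywhere positive
proposal density, \eqref{eq:slln} holds for every $\pi$ and every
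$f\in L^1(\pi)$ \cite{tierney}. The user has nothing to verify, and a poor
choice of proposal costs only time.

Adaptive algorithms tune the proposal during the run. The adaptive Metropolis
algorithm \cite{haario} does so with the empirical covariance of the chain.
The robust adaptive Metropolis (RAM) algorithm \cite{ram} stretches or shrinks
the proposal along the latest proposed increment, according to the acceptance
probability of that increment. It involves no moments of $\pi$, so it makes
sense for every target.

The theory in \cite{ram} is narrower than the algorithm. The strong law is
proved there for bounded targets with bounded support, and for targets with
super-exponential tails and regular contours. Even then it is proved only on
the event that the adapted matrix stays in a compact set of non-singular
matrices, which is called \emph{stability}. Zeros of the mean field, the
\emph{stable points}, are found for elliptical and for i.i.d.\ product
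targets. Their existence in general and the stability of the algorithm are
conjectured \cite[Remarks 9, 10 and 19]{ram}. The Cauchy target used in the
main experiment of that paper is outside the scope of its limit theorems.

These restrictions are typical. General results on adaptive MCMC ask for
quantitative ergodicity of the kernels in use, through containment or through
drift conditions
\cite{andrieu-moulines,roberts-rosenthal,atchade-fort,fort}; see
\cite{laitinen} for a recent account, in which RAM is treated with its
eigenvalues constrained. Containment can be deduced if the adaptation is
confined to a compact set \cite{craiu}, or if the state and the parameter are
known to be bounded in probability \cite{chotard}, under continuity
assumptions. Stability has been proved for covariance adaptation and for scale
adaptation under tail and smoothness conditions on $\pi$
\cite{saksman-vihola,vihola-asm,atv}. One can also change the algorithm so
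that it adapts only at regeneration times \cite{grs}.

The present paper studies RAM with a Student proposal, the choice made in the
experiments of \cite{ram}, and assumes nothing about the density $\pi$. It may
be unbounded or discontinuous, its support may be disconnected, and its tails
may be arbitrarily heavy. The results are as follows.
\begin{enumerate}[(a)]
\item The mean field is a gradient, and a stable point always exists
  (Theorem \ref{th:potential}).
\item There is a constant $c_0>0$, not depending on $\pi$, such that with
  step sizes $c/n$, $c<c_0$, the algorithm is stable, approaches the set of
  stable points, and satisfies \eqref{eq:slln} for every $f\in L^1(\pi)$
  (Corollary \ref{cor:universal}). So RAM can learn its proposal and keep the
  full guarantee of the non-adaptive algorithm.
\item For arbitrary non-increasing step sizes $\eta_n$, the algorithm is
  stable on the event that $\eta_{n+1}L_n(\log n)^{3/2}$ is bounded, where
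  $L_n$ is the length of the longest regeneration tour so far
  (Theorem \ref{th:main}). Since $L_n$ is observable, this can be enforced by
  capping the step size. If the non-adaptive chain is geometrically ergodic,
  the cap alters a sequence $n^{-\gamma}$, $\gamma\in(1/2,1)$, only finitely
  often (Theorem \ref{th:cap}).
\item Without a speed limit, the stability conjecture is false. In dimension
  one, with target acceptance rate below $1/2$, every square summable
  sequence with $n\eta_n\to\infty$ leads, with high probability, to collapse
  on the uniform distribution of some subset of $[0,1]$
  (Theorem \ref{th:collapse}).
\end{enumerate}

The main difficulty is that the non-adaptive chain may mix arbitrarily slowly,
so the adaptive chain cannot be coupled with it until it has mixed. The
Dirichlet forms of the kernels are comparable, but a walk whose conductances
change adaptively within fixed bounds can behave quite differently from the
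walk with fixed conductances \cite{amir}. We regard the joint law of the state
and the matrix as a density in the state variable with values in a Hilbert
space of functions of the matrix. This density solves a linear resolvent
equation, whose form is coercive and in which the adaptation is a small source
term. The resulting estimate (Proposition \ref{prop:resolvent}) has constants
that do not depend on $\pi$. Scalar resolvent methods go back to
\cite{kipnis-varadhan} for reversible chains and were used for adaptive MCMC,
with drift conditions, in \cite{atchade-fort}.

Section \ref{sec:algorithm} describes the algorithm and its tours. Section
\ref{sec:stable} analyses the mean field, Section \ref{sec:validity} states
the limit theorems, and Section \ref{sec:collapse} gives the counterexample.
Section \ref{sec:discussion} lists what remains open. The resolvent estimate
and the proofs of the limit theorems are in the appendices.

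\section{Algorithm}
\label{sec:algorithm}

Throughout, $\pi$ is an arbitrary probability density on $\R^d$, and the same
letter denotes the corresponding measure. The following two assumptions are in
force unless stated otherwise.

\begin{assumption}
\label{a:proposal}
The proposal density is $q(u)=\chi(\|u\|^2)$, where
$\chi(t)\propto(1+t)^{-(d+p)/2}$ for some $p>0$.
\end{assumption}

\begin{assumption}
\label{a:steps}
The step sizes $\eta_n\in(0,1]$ are non-increasing. They may be random,
provided that $\eta_n$ is determined by the past up to time $n-1$.
\end{assumption}

Fix $\alpha_*\in(0,1)$, a point $X_1=x_1$ with $\pi(x_1)>0$ and a non-singular
matrix $S_1=s_1$. Write $\alpha(x,y)\defeq\min\{1,\pi(y)/\pi(x)\}$. For
$n\ge2$, the RAM algorithm performs three steps.
\begin{enumerate}[({R}1)]
\item Draw $U_n\sim q$ independently of the past and put
  $Y_n\defeq X_{n-1}+S_{n-1}U_n$.
\item Set $X_n\defeq Y_n$ with probability
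  $\alpha_n\defeq\alpha(X_{n-1},Y_n)$, and $X_n\defeq X_{n-1}$ otherwise.
\item Let $S_n$ be the Cholesky factor of
  \[
    \Sigma_n\defeq S_{n-1}\Big(I+\eta_n(\alpha_n-\alpha_*)
    \frac{U_nU_n^T}{\|U_n\|^2}\Big)S_{n-1}^T .
  \]
\end{enumerate}
We put $\Sigma_1\defeq s_1s_1^T$ and equip the positive definite matrices with
the Thompson metric
$\rho(\Sigma,\Sigma')\defeq\inf\{t\ge0:e^{-t}\Sigma\le\Sigma'\le e^t\Sigma\}$.
The increments
$\rho(\Sigma_{n-1},\Sigma_n)=|\log(1+\eta_n(\alpha_n-\alpha_*))|$ are bounded,
and
\begin{equation}
  \rho(\Sigma_{n-1},\Sigma_n)\le2\eta_n\qquad\text{if }\eta_n\le1/2 .
  \label{eq:speed}
\end{equation}

For a positive semidefinite $B$, let
$q(B,\Sigma)\defeq\det(\Sigma)^{-1/2}\chi(\trace(B\Sigma^{-1}))$. The proposed
increment has the density $q_\Sigma(z)\defeq q(zz^T,\Sigma)$ with
$\Sigma=\Sigma_{n-1}$, and $P_\Sigma$ denotes the corresponding Metropolis
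kernel. With $b\defeq d+p/2$ we have, for all $B$,
\begin{equation}
  |\log q(B,\Sigma)-\log q(B,\Sigma')|\le b\,\rho(\Sigma,\Sigma').
  \label{eq:ratio}
\end{equation}

We cut the path into tours by the splitting technique \cite{nummelin}, in the
retrospective form of \cite{mty}. Fix any bounded set $C$ with $\pi(C)>0$ on
which $0<\pi\le\bar\pi$ for some constant $\bar\pi$. Such a set always exists.
Define
\[
  \varepsilon(\Sigma)\defeq
  q\big(\operatorname{diam}(C)^2I,\Sigma\big)/\bar\pi .
\]
If the move from $x=X_n$ to $y=X_{n+1}$ is an accepted proposal and
$x,y\in C$, declare $n$ a \emph{regeneration time} with probability
$\varepsilon(\Sigma_n)\max\{\pi(x),\pi(y)\}/q_{\Sigma_n}(y-x)$. This number is
at most one and does not involve the normalising constant of $\pi$. The
transitions without regeneration have the sub-Markov kernel
\[
  Q_\Sigma(x,\ud y)\defeq P_\Sigma(x,\ud y)
  -\varepsilon(\Sigma)\ind{C}(x)\ind{C}(y)\pi(\ud y).
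\]
Given the past and a regeneration at time $n$, the state $X_{n+1}$ has the
density $\nu\defeq\ind{C}/\pi(C)$ with respect to $\pi$. A \emph{tour} is a
maximal run of consecutive states not separated by a regeneration. Let $L_n$
be the length of the longest tour in $X_1,\dots,X_n$, the unfinished one
included. It is non-decreasing, known at time $n$, and $1\le L_n\le n$.

\section{Stable points}
\label{sec:stable}

In equilibrium, an increment $z$ is accepted with probability
\[
  G(z)\defeq\int_{\R^d}\min\{\pi(x),\pi(x+z)\}\ud x .
\]
Since $G(z)=1-\frac12\|\pi-\pi(\cdot+z)\|_{L^1}$, this function is continuous,
equals one at the origin and vanishes at infinity. Let $U\sim q$ and
$v\defeq U/\|U\|$. The mean field of (R3) is $SM(S)S^T$, where
\[
  M(S)\defeq\E\big[(G(SU)-\alpha_*)vv^T\big].
\]
The mean field depends only on $\Sigma=SS^T$. Let $\mathcal Z$ be the set of
positive definite $\Sigma$ at which it vanishes. For a smooth function $\Psi$
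of $\Sigma$, its \emph{drift} is the directional derivative
$b_\Psi(\Sigma)\defeq D\Psi(\Sigma)[SM(S)S^T]$.

We first show that RAM is a gradient ascent for
\[
  F(\Sigma)\defeq\det(\Sigma)^{1/2}
  \Big(d\int_0^1\E[G(tSU)]\,t^{d-1}\ud t-\alpha_*\Big).
\]

\begin{theorem}
\label{th:potential}
For every $\pi$, the function $F$ is smooth, its set of critical points is
$\mathcal Z$, and $b_F(\Sigma)=\frac d2|\det S|\trace(M(S)^2)$. Moreover, $F$
attains its maximum, so $\mathcal Z$ is not empty.
\end{theorem}

\begin{proof}
Smoothness follows by differentiating
$\E[G(tSU)]=\int G(tz)q_\Sigma(z)\ud z$ under the integral. Let
$g(z)\defeq\E[G(\|U\|z)]$. In polar coordinates, $F(\Sigma)$ is the integral
of $g-\alpha_*$ over the ellipsoid $\{z^T\Sigma^{-1}z\le1\}$, divided by the
volume of the unit ball. Hence, for symmetric $A$ and
$r_s(v)\defeq(v^T(I+sA)^{-1}v)^{-1/2}$,
\[
  F\big(S(I+sA)S^T\big)
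  =d\,|\det S|\,\E\int_0^{r_s(v)}\big(g(tSv)-\alpha_*\big)t^{d-1}\ud t .
\]
The derivative at $s=0$ is $\frac d2|\det S|\trace(M(S)A)$, which gives the
first claims. Next, $F>0$ if $\trace\Sigma$ is small, $F<0$ if $\trace\Sigma$
is large, and $|F|\le\det(\Sigma)^{1/2}$. So $\{F\ge\delta\}$ is compact and
non-empty for small $\delta>0$.
\end{proof}

Maximisers of $F$ are centred excess mass ellipsoids of $g$ in the sense of
\cite{nolan}, and the first variation above is of the kind used in
\cite{artstein}. The function $F$ does not by itself prevent degeneration,
because it may be negative and increase to zero as $\det\Sigma\to0$. We
control the size and the condition number of $\Sigma$ separately, through
\[
  \Psi_1(\Sigma)\defeq\log\trace\Sigma,\qquad
  \Psi_2(\Sigma)\defeq\log\trace\Sigma+\log\trace\Sigma^{-1}.
\]

\begin{theorem}
\label{th:drift}
For every $\pi$ the following hold.
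\begin{enumerate}[(i)]
\item There are $R,\delta>0$ such that $b_{\Psi_1}\ge\delta$ on
  $\{\Psi_1\le-R\}$ and $b_{\Psi_1}\le-\delta$ on $\{\Psi_1\ge R\}$.
\item For every $R>0$ there are $R',\delta>0$ such that
  $b_{\Psi_2}\le-\delta$ on $\{|\Psi_1|\le R,\ \Psi_2\ge R'\}$.
\end{enumerate}
In particular, $\mathcal Z$ is compact.
\end{theorem}

\begin{proof}
Take $S=\Sigma^{1/2}$. The function $M$ is defined and continuous also at
singular matrices. We have $M(0)=(1-\alpha_*)I/d$, and $M(S)\to-\alpha_*I/d$
as $\|S\|\to\infty$. Since
$b_{\Psi_1}=\trace(\Sigma M(S))/\trace\Sigma$, this proves (i).

The function $G$ is the integral over $t>0$ of the autocorrelations of the
indicators of $\{\pi>t\}$, so it is positive definite. By Bochner's theorem,
$G(z)=\E\cos(\xi^Tz)$ for some random vector $\xi$. As $G$ vanishes at
infinity, $\xi$ is not concentrated on a proper linear subspace. The Student
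law is a Gaussian scale mixture, so $U=\varrho N$ with $N$ standard Gaussian
and $\varrho>0$. Take $\xi,\varrho,N$ independent. From
$\|N\|^{-2}=\frac12\int_0^\infty e^{-t\|N\|^2/2}\ud t$ we get, for
$\theta\in\R^d$,
\[
  \E\Big[\cos(\theta^TN)\frac{NN^T}{\|N\|^2}\Big]
  =\frac12\int_0^\infty(1+t)^{-d/2-1}
  \Big(I-\frac{\theta\theta^T}{1+t}\Big)
  e^{-\|\theta\|^2/(2+2t)}\ud t .
\]
Substituting $\theta=\varrho S\xi$ shows that $M(S)$ is a multiple of $I$
minus
\[
  J(S)\defeq\E\big[\omega(\|\theta\|)\theta\theta^T\big],
\]
where $\omega$ is positive and continuous and $t^2\omega(t)$ is bounded. So
$J$ is continuous and positive semidefinite, and $\ker J(S)=\ker S$. The
multiple of $I$ cancels from the drift of $\Psi_2$, leaving
\[
  b_{\Psi_2}(\Sigma)=\frac{\trace(\Sigma^{-1}J(S))}{\trace\Sigma^{-1}}
  -\frac{\trace(\Sigma J(S))}{\trace\Sigma}.
\]
Consider a sequence with $|\Psi_1|\le R$ and $\Psi_2\to\infty$. Along a
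subsequence, $\Sigma$ tends to a singular matrix $\Sigma_\infty\ne0$, and
$\Sigma^{-1}/\trace\Sigma^{-1}$ tends to a matrix whose range lies in
$\ker\Sigma_\infty$. The first term then tends to zero and the second ratio to
a strictly positive number. This proves (ii).
\end{proof}

\section{Validity}
\label{sec:validity}

Theorems \ref{th:potential} and \ref{th:drift} concern averages under $\pi$.
The algorithm follows these averages if it adapts slowly compared with its own
tours. We consider two forms of this requirement, the events
\[
  \Omega_A\defeq\Big\{\limsup_{n\to\infty}n\eta_n<c_0\Big\},\qquad
  \Omega_B\defeq\Big\{\sup_{n\ge2}\eta_{n+1}L_n(\log n)^{3/2}<\infty\Big\}.
\]

\begin{theorem}
\label{th:main}
There is a constant $c_0=c_0(d,p)\in(0,1)$ such that, under Assumptions
\ref{a:proposal} and \ref{a:steps}, the following hold for every target
density $\pi$ and all $x_1$, $s_1$, $\alpha_*$ and $C$ as in Section
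\ref{sec:algorithm}.
\begin{enumerate}[(i)]
\item Almost surely on $\Omega_A\cup\Omega_B$, the eigenvalues of $\Sigma_n$
  are bounded away from zero and infinity, and if $\sum_n\eta_n=\infty$, then
  $\rho(\Sigma_n,\mathcal Z)\to0$.
\item For every $f\in L^1(\pi)$, the strong law \eqref{eq:slln} holds almost
  surely on $\Omega_A$.
\item For every bounded measurable $f$, the strong law \eqref{eq:slln} holds
  almost surely on $\Omega_B\cap\{\liminf_n n\eta_n>0\}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:proofs}. The first consequence needs
no condition on the path.

\begin{corollary}
\label{cor:universal}
Let the proposal be Student and $\eta_n=c/n$ with $0<c<c_0$. For every target
density, almost surely RAM is stable and $\rho(\Sigma_n,\mathcal Z)\to0$, and
\eqref{eq:slln} holds almost surely for every $f\in L^1(\pi)$.
\end{corollary}

If $\pi$ is elliptically symmetric with a non-increasing radial profile, then
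$\mathcal Z$ consists of a single multiple of the scatter matrix
\cite[Theorem 7]{ram}. In Corollary \ref{cor:universal}, $\Sigma_n$ then
converges to this matrix, however heavy the tails are.

Step sizes of order $1/n$ correct a bad initial matrix slowly, and
\cite[Remark 4]{ram} advises $\eta_n\propto n^{-\gamma}$ with
$\gamma\in(1/2,1)$. For these, conclusions (i) and (iii) hold almost surely on
the event that $L_n=O(n^\gamma(\log n)^{-3/2})$. One can also make $\Omega_B$
certain, by using
\begin{equation}
  \eta_n\defeq\min\Big\{\bar\eta_n,\
  \frac{a'}{L_{n-1}(\log n)^{3/2}}\Big\},\qquad
  \bar\eta_n\defeq\min\{1,an^{-\gamma}\},
  \label{eq:cap}
\end{equation}
with any constants $a,a'>0$.

\begin{theorem}
\label{th:cap}
Let the proposal be Student, $\gamma\in(1/2,1)$, and $\eta_n$ as in
\eqref{eq:cap}. Then RAM is almost surely stable on every target. Suppose in
addition that the length $\tau$ of the first tour of the non-adaptive chain
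$P_I$, started from $\pi$, satisfies $\E[\tau^\beta]<\infty$ for some
$\beta>1/\gamma-1$. Then almost surely $\eta_n=\bar\eta_n$ for all large $n$
and $\rho(\Sigma_n,\mathcal Z)\to0$, and \eqref{eq:slln} holds almost surely
for every bounded measurable $f$.
\end{theorem}

This is also proved in Appendix \ref{app:proofs}.

\begin{remark}
\label{rem:geometric}
If $P_I$ is geometrically ergodic, it has a spectral gap \cite{hybrid}. Then
$I-Q_I$ has a bounded inverse on $L^2(\pi)$, by \eqref{eq:form} below, and
$\E[\tau]=\pi((I-Q_I)^{-1}1)<\infty$. So the moment condition holds for all
$\gamma\in(1/2,1)$. This covers bounded targets with bounded support and
super-exponential targets with regular contours \cite{jarner-hansen}, which are
the two classes in \cite[Assumption 13]{ram}.
\end{remark}

\section{Collapse}
\label{sec:collapse}

The next result shows that the order $1/n$ in $\Omega_A$ cannot be improved.
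It applies to the Cauchy proposal with $\alpha_*=0.234$ and
$\eta_n=n^{-2/3}$, the experimental settings of \cite{ram} in dimension one.
The target is bounded and has bounded support, so the restriction to the event
of stability cannot be removed from \cite[Theorem 17]{ram}.

\begin{theorem}
\label{th:collapse}
Let $d=1$, let the proposal be Student, and let $\alpha_*\in(0,1/2)$, $s_1>0$
and $\epsilon>0$. Let $\eta_n\in(0,1]$ be deterministic, not necessarily
monotone, with $\sum_n\eta_n^2<\infty$ and $n\eta_n\to\infty$. There is a
countable union of intervals $D\subset[0,1)$ with the following property. If
$\pi$ is uniform on $D$ and $x_1\in D$, then with probability at least
$1-\epsilon$ we have $S_n\to0$, and $X_n$ visits a fixed set of $\pi$-measure
$3/4$ only finitely often.
\end{theorem}

The set $D$ has porous parts $D_k$ with finer and finer grains. When the chain
jumps across a gap into a finer part, the scale shrinks before the chain is
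likely to jump back.

\begin{proof}
Let $a(x,s)\defeq\P(x+sU\in D)$. The sequence
\[
  \Delta_n\defeq\log\frac{S_n}{s_1}
  -\frac12\sum_{j=2}^n\eta_j\big(a(X_{j-1},S_{j-1})-\alpha_*\big)
\]
is a martingale with variance at most $\sum\eta_j^2$, plus a term bounded by
$\sum\eta_j^2$. By Doob's inequality there is a $K$, independent of $D$, such
that $\sigma\defeq\inf\{n:|\Delta_n|>K\}$ is finite with probability at most
$\epsilon/2$. Put $A\defeq2e^{2K}$. One step changes $S_n$ by a factor in
$[1/2,2]$.

\emph{The target.} Put $\upsilon\defeq\alpha_*/(4+12q(0))$. We shall choose
negative powers of two $\ell_1>h_1>\ell_2>h_2>\cdots$, each at most a quarter
of the previous one. Let $E_0\defeq[0,1)$. Cut $E_{k-1}$ into dyadic cells of
length $\ell_k$. Let $E_k$ be the union of their first quarters, and let $D_k$
consist of the points $x$ in their third quarters for which $x/h_k$ has
fractional part below $\upsilon$. Set $D\defeq\bigcup_kD_k$. The Lebesgue
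measure of $D_k$ is $\upsilon4^{-k}$, so $\pi(D_1)=3/4$. There is a
$c_1\in(0,1)$, depending only on $p$ and $\alpha_*$, for which the following
hold at scale $s$.
\begin{enumerate}[(P1)]
\item From $x\in E_k$, $k\ge1$, the chain leaves $E_k$ with probability at
  most $c_1^{-1}(s/\ell_k)^p$.
\item If $x\in E_{k-1}$ and $h_k\le s\le c_1\ell_{k-1}$, where
  $\ell_0\defeq\infty$, then $a(x,s)\le\alpha_*/2$.
\item If $x\in D_k$ and $s\le c_1h_k$, then $a(x,s)\ge\alpha_*$.
\item If $x\in D_k$ and $s\le\ell_k$, the chain moves to $E_k$ with
  probability at least $c_1(s/\ell_k)^p$.
\end{enumerate}
Indeed, $D\setminus E_k$ is at distance at least $\ell_k/4$ from $E_k$, which
gives (P1). The set $D\cap E_{k-1}$ fills at most a fraction $\upsilon$ of
each dyadic cell of length $h_k$. As $q$ is unimodal, it is hit with
probability at most $\upsilon(1+3q(0)h_k/s)\le\alpha_*/4$. The rest of $D$ is
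at distance at least $\ell_{k-1}/4$, so (P2) follows. For (P3), note that $x$
lies in an interval of $D$ of length $\upsilon h_k$ and that $\alpha_*<1/2$.
For (P4), the part of $D_{k+1}$ in the cell of $x$ has measure
$\upsilon\ell_k/16$.

\emph{The stages.} Let $N_k\defeq(\ell_k/h_k)^p$ and
$t_k\defeq2\lceil M_kN_k\rceil$, with $M_k\ge1$ to be chosen. Put
$\theta_0\defeq t_0\defeq1$, $h_0\defeq\max\{1,s_1\}$ and
\[
  \theta_k\defeq\inf\{n>\theta_{k-1}:X_n\in E_k,\ S_n\le Ah_k\}.
\]
Stage $k$ \emph{succeeds} if $\theta_k\le t_k$ and the chain stays in
$E_{k-1}$ during $[\theta_{k-1},\theta_k]$. We require
$A^2h_k\le c_1\ell_k$ and $h_k\le s_12^{-t_{k-1}}$.

Suppose that the earlier stages have succeeded. Let
$\theta_{k-1}\le n\le\theta_k$ and $n<\sigma$, and suppose that the chain is
in $E_{k-1}$ during $[\theta_{k-1},n)$. Then
\begin{equation}
  \frac{c_1h_k}{A}\le S_n\le A\max\Big\{h_k,\
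  Ah_{k-1}\exp\Big(-\frac{\alpha_*}4\sum_{\theta_{k-1}<j\le n}\eta_j\Big)
  \Big\}.
  \label{eq:barriers}
\end{equation}
The upper bound follows by induction on $n$: apply (P2) after the last time
$j<n$ with $S_j<h_k$, or from $\theta_{k-1}$ on if there is no such time in
the stage. For the lower bound, $S_{\theta_{k-1}}\ge h_k$. If
$\theta_{k-1}<j<n$ and $S_j\le c_1h_k$, then $X_j\in D_k$, because
$j<\theta_k$. So (P3) applies after the last time with $S_j>c_1h_k$.

Define
\[
  R(t)\defeq\max_{m\le t}\sum_{n\ge m}
  \exp\Big(-\frac{p\alpha_*}4\sum_{m<j\le n}\eta_j\Big).
\]
Since $n\eta_n\to\infty$, we have $R(t)=o(t)$. By (P1) and
\eqref{eq:barriers}, the probability that $\sigma=\infty$ and stage $k\ge2$ is
the first to fail, by an exit from $E_{k-1}$ no later than $t_k$, is at most a
constant times
\begin{equation}
  t_k\Big(\frac{h_k}{\ell_{k-1}}\Big)^p+\frac{R(t_{k-1})}{N_{k-1}}
  \le4M_k\Big(\frac{\ell_k}{\ell_{k-1}}\Big)^p
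  +4M_{k-1}\frac{R(t_{k-1})}{t_{k-1}} .
  \label{eq:exit}
\end{equation}
Next, $\sum_{j\le t}\eta_j/\log t\to\infty$, and $\log t_k\sim p\log(1/h_k)$
as $h_k\to0$. So for small $h_k$ we have $t_k/2>t_{k-1}$, and the upper bound
in \eqref{eq:barriers} equals $Ah_k$ for $n\ge t_k/2$. From then on, as long
as the stage continues and $n<\sigma$, the chain is in $D_k$. By (P4), it
enters $E_k$ at the next step with probability at least $c_2/N_k$, where
$c_2\defeq c_1(c_1/A)^p$, and in that case $n+1$ equals $\theta_k$ or
$\sigma$. Hence the probability that $\sigma=\infty$ and stage $k$ is the
first to fail, by running out of time, is at most $e^{-c_2M_k}$.

Choose the $M_k$ so that $\sum_ke^{-c_2M_k}\le\epsilon/4$. Then choose
$\ell_1,h_1,\ell_2,h_2,\dots$ in this order, each so small that the above
requirements hold and the exit probabilities bounded by \eqref{eq:exit} sum to
at most $\epsilon/4$. With probability at least $1-\epsilon$, we have
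$\sigma=\infty$ and all stages succeed. On this event, $X_n\in E_k$ and
$S_n\le A^2h_k$ for all $n\ge\theta_k$, and $E_1$ is disjoint from $D_1$.
\end{proof}

By Remark \ref{rem:geometric}, the cap \eqref{eq:cap} restores stability and
the strong law for bounded functions on these targets, although it acts only
finitely many times.

\section{Discussion}
\label{sec:discussion}

With a Student proposal, the mean field of RAM is well behaved for every
target. Instability can arise only from the interaction between the adaptation
and long tours of the chain. Step sizes below $c_0/n$ rule it out on all
targets, and so does the cap \eqref{eq:cap}.

Several questions remain. The constant $c_0$ given by the proof is small and
is not computed, and we do not know what happens for $\eta_n=c/n$ with
$c\ge c_0$. In particular, Corollary \ref{cor:universal} does not cover
$\eta_n=1/n$. The logarithmic factor in $\Omega_B$ is not claimed to be
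optimal, and on $\Omega_B$ the strong law is proved for bounded functions
only. The matrices approach $\mathcal Z$, but convergence to a single point is
not proved when $\mathcal Z$ contains a continuum. The counterexample is
one-dimensional. Finally, Gaussian proposals do not satisfy \eqref{eq:ratio}
and are not treated here.

\appendix

\section{A resolvent estimate for adapted tours}
\label{app:resolvent}

In both appendices, $\lesssim$ denotes an inequality up to a factor that
depends only on $d$ and $p$. Densities are taken with respect to $\pi$, and
$\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi)$.

\subsection{The frozen chain}

The operator $I-Q_\Sigma$ has the symmetric form
\begin{equation}
\begin{split}
  K_\Sigma(g,h)\defeq{}&\frac12\iint\big(g(x)-g(y)\big)\big(h(x)-h(y)\big)
  \min\{\pi(x),\pi(y)\}q_\Sigma(y-x)\ud x\ud y\\
  &+\varepsilon(\Sigma)\pi(g\ind C)\pi(h\ind C).
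\end{split}
\label{eq:form}
\end{equation}
Write $K_\Sigma(h)\defeq K_\Sigma(h,h)$. From \eqref{eq:ratio} and from
$1+\trace(B\Sigma^{-1})\le(1+\trace B)(1+\trace\Sigma^{-1})$ we get
\begin{equation}
  K_{\Sigma'}(h)\ge e^{-b\rho(\Sigma,\Sigma')}K_\Sigma(h),\qquad
  K_\Sigma(h)\ge c_C\,\varepsilon(\Sigma)K_I(h),
  \label{eq:compare}
\end{equation}
where $c_C>0$ does not depend on $\Sigma$. Also, $K_I(h)=0$ only if $h=0$
in $L^2(\pi)$.

Define the dual norm
$\|g\|_{*,\Sigma}\defeq\sup\{\langle g,h\rangle:h\text{ bounded},\
K_\Sigma(h)\le1\}$. Since $Q_\Sigma$ is a non-negative kernel,
$K_\Sigma(|h|)\le K_\Sigma(h)$, so this norm is monotone on non-negative
functions. If $E\supset C$ is a bounded set on which $\pi$ is bounded, then
$K_\Sigma(h)$ dominates a positive multiple of
\[
  \iint_{E\times E}(h(x)-h(y))^2\pi(\ud x)\pi(\ud y)+\pi(h\ind C)^2,
\]
and hence of $\pi(h^2\ind E)$. Thus $\|\ind E\|_{*,\Sigma}<\infty$.

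Fix a function $V\ge1$ with $\pi(V)<\infty$. For $t=1/\lambda>0$, the equation
\begin{equation}
  (\lambda V+I-Q_\Sigma)w=\lambda V
  \label{eq:w}
\end{equation}
has a solution with $0\le w\le1$, by the contraction principle. Put
\[
  \varphi_\Sigma(t)\defeq\pi(Vw),\qquad\psi_\Sigma(t)\defeq tK_\Sigma(w).
\]
The operator $V^{-1}(I-Q_\Sigma)$ is self-adjoint, non-negative and injective
on $L^2(V\pi)$. If $\mu$ is its spectral measure at the constant function one,
then
\[
  \varphi_\Sigma(t)=\int\frac{\mu(\ud a)}{1+ta},\qquad
  \psi_\Sigma(t)=\int\frac{ta\,\mu(\ud a)}{(1+ta)^2}=-t\varphi_\Sigma'(t).
\]
So $\psi_\Sigma\le\varphi_\Sigma\le\pi(V)$, and for $s\ge1$ the numbers
$\psi_\Sigma(t)$ and $\psi_\Sigma(st)$ differ by a factor of at most $s$.
Integration gives
\begin{equation}
  \varphi_\Sigma(t)-\varphi_\Sigma(st)\ge(1-s^{-1})\psi_\Sigma(t),\qquad
  \varphi_\Sigma(t/2)-\varphi_\Sigma(t)\le\psi_\Sigma(t).
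  \label{eq:phi-psi}
\end{equation}
Inversion reverses the order of positive operators, so $\varphi_\Sigma(t)$
decreases when the form $tK_\Sigma$ increases. By \eqref{eq:compare} and
$\mu(\{0\})=0$,
\begin{equation}
  \varphi_\Sigma(t)\le\varphi_I\big(c_C\,t\varepsilon(\Sigma)\big)\to0
  \qquad\text{as }t\varepsilon(\Sigma)\to\infty .
  \label{eq:phi-zero}
\end{equation}

\subsection{A Hilbert space of functions of the matrix}

\begin{lemma}
\label{lem:hilbert}
There are $r\in(0,1]$ and $\Lambda\ge1$, depending only on $d$ and $p$, with
the following property. For each positive definite $\Gamma$ there is a
separable Hilbert space $\mathcal H$ of functions on
$\mathcal B(\Gamma)\defeq\{\Sigma:\rho(\Sigma,\Gamma)\le r\}$, with inner
product $(\cdot,\cdot)$ and norm $|\cdot|$, such that:
\begin{enumerate}[(i)]
\item the constant function $\mathbf 1$ belongs to $\mathcal H$, and
  $|\mathbf 1|\le\Lambda$;
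\item evaluation at $\Sigma$ is the inner product with some
  $k_\Sigma\in\mathcal H$, where $|k_\Sigma|\le\Lambda$ and
  $|k_\Sigma-k_{\Sigma'}|\le\Lambda\rho(\Sigma,\Sigma')$;
\item for every positive semidefinite $B$, multiplication by
  $a_B\defeq q(B,\cdot)/q(B,\Gamma)$ differs from the identity by at most
  $1/2$ in operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Sigma=\Gamma^{1/2}e^{rA}\Gamma^{1/2}$, where $A$ ranges over the
symmetric matrices with operator norm at most one. Let $\mathcal H$ be the
Sobolev space of integer order $j>1+d(d+1)/4$ on this convex body. It embeds
in $C^1$, and $A$ is a Lipschitz function of $\Sigma$ with a constant
depending only on $d$ and $r$. This gives (i) and (ii) once $r$ is fixed. With
$B'\defeq\Gamma^{-1/2}B\Gamma^{-1/2}$ and
$\tilde B\defeq B'/(1+\trace B')$,
\[
  a_B=e^{-r\trace A/2}
  \Big(1+\trace\big(\tilde B(e^{-rA}-I)\big)\Big)^{-(d+p)/2}.
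\]
This is a smooth function of $(\tilde B,rA)$ that equals one when $rA=0$, and
$\tilde B$ lies in the compact set $\{\tilde B\ge0,\ \trace\tilde B\le1\}$.
So $\|a_B-1\|_{C^j}\lesssim r$, and the Leibniz rule gives (iii) for small
$r$.
\end{proof}

\subsection{The estimate}

A \emph{local tour} with centre $\Gamma$ and speed $\delta>0$ is an adapted
process $(\xi_t,\Gamma_t)_{0\le t<\tau}$ with lifetime $\tau\le\infty$,
together with an initial matrix $\Gamma_{-1}$, such that:
\begin{enumerate}[(L1)]
\item $\xi_0$ has a bounded sub-probability density $g$;
\item given the past up to time $t<\tau$, the next state is drawn from
  $Q_{\Gamma_t}(\xi_t,\cdot)$, the missing mass being the probability that
  $\tau=t+1$;
\item all the matrices lie in $\mathcal B(\Gamma)$,
  $\rho(\Gamma_{t-1},\Gamma_t)\le\delta$, and $\Gamma_t=\Gamma$ after some
  deterministic time.
\end{enumerate}
The rule by which $\Gamma_t$ is chosen is otherwise arbitrary. For
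$\lambda>0$ put $W_{-1}\defeq1$ and
\[
  W_t\defeq\prod_{j=0}^t\frac1{1+\lambda V(\xi_j)},\qquad
  Y(f)\defeq\sum_{0\le t<\tau}W_tf(\xi_t),\qquad
  Z\defeq\sum_{0\le t<\tau}V(\xi_t).
\]
Since $\lambda V(\xi_t)W_t=W_{t-1}-W_t$, we have
\begin{equation}
  \lambda Y(V)=1-W_{\tau-1}\le\min\{1,\lambda Z\},
  \label{eq:telescope}
\end{equation}
with $W_{\tau-1}\defeq0$ if $\tau=\infty$. Let $u$ be the discounted
occupation density, defined by $\E[Y(f)]=\pi(fu)$.

\begin{proposition}
\label{prop:resolvent}
Consider a local tour, and let $4\Lambda^2\delta\le\lambda\le1/2$.
\begin{enumerate}[(i)]
\item If $V=1$, then $u$ is bounded,
  $\|\lambda u\|_{*,\Gamma}\lesssim\|g\|_{*,\Gamma}$ and
  $\pi(\lambda u)\lesssim\lambda^{1/2}\|g\|_{*,\Gamma}$.
\item Suppose that $g=\nu$ and $\Gamma_{-1}=\Gamma$, and let
  $m\defeq1/(\varepsilon(\Gamma)\pi(C)^2)$. Then for $|f|\le V$,
  \begin{align}
    \big|\E[Y(f)]-m\pi(f)\big|
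      &\lesssim m\big(\pi(V)\varphi_\Gamma(1/\lambda)\big)^{1/2},
      \label{eq:mean}\\
    \E\big[\min\{1,\lambda Z\}^2\big]
      &\lesssim\lambda m\,\psi_\Gamma(1/\lambda).
      \label{eq:second}
  \end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
Write $K=K_\Gamma$. By \eqref{eq:ratio}, one step multiplies the supremum of
the density of $\xi_t$ by at most a constant. Once $\Gamma_t=\Gamma$, the
supremum does not increase. Hence $u$ and $Vu$ are bounded, and all the
integrals below are finite.

\emph{The equation.} Define $\mathcal H$-valued densities by
\begin{align*}
  \bu(x)\pi(\ud x)&\defeq
    \E\sum_{t<\tau}W_tk_{\Gamma_t}\ind{\{\xi_t\in\ud x\}},\qquad
  \bg(x)\pi(\ud x)\defeq
    \E\big[k_{\Gamma_{-1}}\ind{\{\xi_0\in\ud x\}}\big],\\
  \bd(x)\pi(\ud x)&\defeq
    \E\sum_{t<\tau}W_{t-1}(k_{\Gamma_t}-k_{\Gamma_{t-1}})
    \ind{\{\xi_t\in\ud x\}} .
\end{align*}
Pointwise, $u=(\bu,\mathbf1)\le\Lambda|\bu|$, $|\bu|\le\Lambda u$,
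$|\bg|\le\Lambda g$, and
\begin{equation}
  (\bd,\mathbf1)=0,\qquad
  |\bd|\le\Lambda\delta(1+\lambda V)u\le\frac{\lambda Vu}{2\Lambda}.
  \label{eq:d}
\end{equation}
Extend $\langle\cdot,\cdot\rangle$ and $K$ to $\mathcal H$-valued functions by
replacing products with inner products. We still have $K(|\bh|)\le K(\bh)$.
Define also
\begin{align*}
  \bK(\bu,\bh)\defeq{}&\frac12\iint
  \Big(\bu(x)-\bu(y),\,a_{(y-x)(y-x)^T}\big(\bh(x)-\bh(y)\big)\Big)\\
  &\qquad\qquad\times\min\{\pi(x),\pi(y)\}q_\Gamma(y-x)\ud x\ud y\\
  &+\varepsilon(\Gamma)
  \big(\pi(\bu\ind C),\,a_{\operatorname{diam}(C)^2I}\,\pi(\bh\ind C)\big).
\end{align*}
Lemma \ref{lem:hilbert} (iii) and the Cauchy--Schwarz inequality give, for any
two arguments,
\begin{equation}
  |\bK(\bu,\bh)-K(\bu,\bh)|\le\tfrac12K(\bu)^{1/2}K(\bh)^{1/2}.
  \label{eq:sector}
\end{equation}
Let $\bh$ be bounded and $h_\Sigma(x)\defeq(\bh(x),k_\Sigma)$. Writing
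$q(B,\Sigma)=a_B(\Sigma)q(B,\Gamma)$ and symmetrising in $x$ and $y$, we find
\[
  \E\sum_{t<\tau}W_t\,\big((I-Q_{\Gamma_t})h_{\Gamma_t}\big)(\xi_t)
  =\bK(\bu,\bh).
\]
On the other hand, by (L2),
\begin{align*}
  \langle(1+\lambda V)\bu-\bd,\bh\rangle
  &=\E\sum_{t<\tau}W_{t-1}h_{\Gamma_{t-1}}(\xi_t)\\
  &=\langle\bg,\bh\rangle
  +\E\sum_{t<\tau}W_t\,(Q_{\Gamma_t}h_{\Gamma_t})(\xi_t).
\end{align*}
Together these yield the resolvent equation
\begin{equation}
  \lambda\langle V\bu,\bh\rangle+\bK(\bu,\bh)=\langle\bg+\bd,\bh\rangle .
  \label{eq:resolvent}
\end{equation}

\emph{Proof of} (i). Take $\bh=\bu$. By \eqref{eq:d} and \eqref{eq:sector},
\[
  \tfrac12\lambda\pi(|\bu|^2)+\tfrac12K(\bu)
  \le\Lambda\langle g,|\bu|\rangle\le\Lambda\|g\|_{*,\Gamma}K(\bu)^{1/2}.
\]
So $\lambda\pi(u^2)+K(\bu)\lesssim\|g\|_{*,\Gamma}^2$, which bounds
$\pi(\lambda u)$. Taking $\bh=h\mathbf1$ with a scalar $h$ gives
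$\langle\lambda u,h\rangle=\langle g,h\rangle-\bK(\bu,h\mathbf1)
\lesssim\|g\|_{*,\Gamma}K(h)^{1/2}$.

\emph{Proof of} (ii). Let $w$ solve \eqref{eq:w} for $\Sigma=\Gamma$. As
$(I-Q_\Gamma)1=\nu/m$, we have $(\lambda V+I-Q_\Gamma)\,m(1-w)=\nu$. Put
\[
  \be\defeq\bu-m(1-w)k_\Gamma,\qquad e\defeq(\be,\mathbf1)=u-m(1-w).
\]
Since $a_B(\Gamma)=1$, the function $m(1-w)k_\Gamma$ solves
\eqref{eq:resolvent} without the term $\bd$. Therefore
\begin{equation}
  \lambda\langle V\be,\bh\rangle+\bK(\be,\bh)=\langle\bd,\bh\rangle .
  \label{eq:error}
\end{equation}
Take $\bh=\be$, and use \eqref{eq:d} with $u\le m(1-w)+\Lambda|\be|$. By
\eqref{eq:w},
\[
  \lambda\pi(V|\be|^2)+K(\be)\le m\lambda\langle V(1-w),|\be|\rangle
  =mK(w,|\be|)\le mK(w)^{1/2}K(\be)^{1/2}.
\]
With $\psi\defeq\psi_\Gamma(1/\lambda)=K(w)/\lambda$, this gives
\begin{equation}
  K(\be)\le\lambda m^2\psi,\qquad\pi(Ve^2)\lesssim m^2\psi .
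  \label{eq:energy}
\end{equation}
Now \eqref{eq:mean} follows from $\pi(fu)-m\pi(f)=\pi(fe)-m\pi(fw)$.

For \eqref{eq:second} we need a better bound on $\pi(Ve)$. Take
$\bh=w\mathbf1$ in \eqref{eq:error}. The right hand side vanishes by
\eqref{eq:d}, so
\[
  \lambda\pi(Ve)=\lambda\langle V(1-w),e\rangle+\lambda\langle Ve,w\rangle
  =K(w,e)-\bK(\be,w\mathbf1).
\]
By \eqref{eq:sector} and \eqref{eq:energy},
$|\lambda\pi(Ve)|\lesssim\lambda m\psi$. Write $W(\lambda)$ for $W_{\tau-1}$.
Then \eqref{eq:telescope} gives
\[
  1-\E[W(\lambda)]
  =\lambda m\big(\pi(V)-\varphi_\Gamma(1/\lambda)\big)+O(\lambda m\psi).
\]
The argument used only $4\Lambda^2\delta\le\lambda\le1$, so it applies also to
$2\lambda$. Subtracting the second identity from twice the first and using
\eqref{eq:phi-psi}, we get
\[
  \E[1-2W(\lambda)+W(2\lambda)]\lesssim\lambda m\psi .
\]
Finally, $W(2\lambda)\ge W(\lambda)^2$ and $W(\lambda)\le1/(1+\lambda Z)$. So
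the expression in brackets is at least
$(1-W(\lambda))^2\ge\frac14\min\{1,\lambda Z\}^2$.
\end{proof}

\section{Proofs of stability and convergence}
\label{app:proofs}

Let $c\defeq2c_0$, a small constant to be fixed in Lemma \ref{lem:recurrence}.
It is enough to prove Theorem \ref{th:main} when, for a deterministic and
arbitrarily large $n_0$, one of the following holds surely:
\begin{align}
  \eta_n&\le c_0/n&&\text{for all }n\ge n_0,\tag{A}\\
  \eta_{n+1}&\le1/\big(L_n(\log n)^{5/4}\big)&&\text{for all }n\ge n_0.\tag{B}
\end{align}
Indeed, run a second copy of the algorithm with the same random input, taking
from time $n_0$ on the minimum of the original step size and the bound in (A)
or (B). Assumption \ref{a:steps} is preserved. At each point of $\Omega_A$,
respectively $\Omega_B$, the two copies agree if $n_0$ is large enough. Under
(A), \eqref{eq:speed} gives
\begin{equation}
  \rho(\Sigma_n,\Sigma_{n'})\le c\log(n'/n)\qquad(n_0\le n\le n').
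  \label{eq:log}
\end{equation}
We shall have $bc\le1/2$, so that $q(B,\Sigma_n)$ is then at least a
deterministic positive multiple of $n^{-1/2}q(B,I)$.

A piece of the process is turned into a local tour as follows. Given a
starting time $N$, a centre $\Gamma$ and a \emph{horizon} $H$, copy
$(X_{N+t},\Sigma_{N+t})$ for $0\le t\le H$, killing it at the first
regeneration. If it is still alive, continue it with fresh randomness
according to (L2), while the matrix returns to $\Gamma$ at speed $\delta$
along a curve $s\mapsto\Gamma^{1/2}e^{sA}\Gamma^{1/2}$. We call this the
\emph{completion} of the piece.

\subsection{Every tour ends}

\begin{lemma}
\label{lem:recurrence}
If $c$ is small enough, depending only on $d$ and $p$, then under (A) or (B)
there are almost surely infinitely many regenerations.
\end{lemma}

\begin{proof}
Assume (A), and suppose that the claim fails. The probability of leaving $x_1$
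at step $n$ is at least a positive multiple of $n^{-1/2}$, so the chain
eventually moves. On the event that it has moved, the law of $X_n$ has a
density. Hence there are $n\ge n_0$, a matrix $\Gamma$ and an event $A_0$,
determined at time $n$, with these properties: on $A_0$ we have
$\rho(\Sigma_n,\Gamma)\le r/2$; the density $g$ of $X_n$ on $A_0$ is bounded
and vanishes outside a bounded set on which $\pi$ is bounded; and
\[
  \varpi\defeq\P(A_0,\text{ no regeneration from time $n$ on})>0 .
\]
In particular, $\|g\|_{*,\Gamma}<\infty$.

Let $R\ge2$ be an integer, $n_k\defeq R^kn$ and $\lambda_k\defeq1/n_k$, and
set
\[
  c\defeq\min\Big\{\frac r{4R},\ \frac1{4\Lambda^2R},\ \frac1{2b}\Big\}.
\]
Take $\zeta_1,\zeta_2,\dots$ independent of each other and of the process,
with $\P(\zeta_k=t)=\lambda_k(1+\lambda_k)^{-t-1}$ for $t\ge0$. Put
$N_k\defeq n+\zeta_1+\dots+\zeta_k$. Let $A_k$ be the event that $A_0$ occurs,
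there is no regeneration in $[n,N_k)$, and $n_j\le\zeta_j<2n_j$ for all
$j\le k$. Each of the last $k$ conditions has probability at least $1/5$, so
$\P(A_k)\ge5^{-k}\varpi$.

Each ball $\mathcal B(\Gamma')$ can be covered by $\mathcal N$ balls of radius
$r/2$ centred in it, where $\mathcal N$ depends only on $d$ and $p$. We claim
that $A_k$ splits into at most $\mathcal N^k$ events, determined by
$\zeta_1,\dots,\zeta_k$ and the process up to time $N_k$, on each of which
$\Sigma_{N_k}$ is within $r/2$ of a fixed $\Gamma'$ and $X_{N_k}$ has a
bounded density $g'$ with
$\|g'\|_{*,\Gamma'}\le\kappa^k\|g\|_{*,\Gamma}$. Here $\kappa\ge1$ depends
only on $d$ and $p$.

Given one such event, complete the process from time $N_k$ with centre
$\Gamma'$, horizon $2n_{k+1}$ and $\Gamma_{-1}=\Sigma_{N_k}$. Since
$N_k\ge n_k$, we can take the speed $\delta=cR\lambda_{k+1}$, and the matrix
moves by at most $2cR\le r/2$ before the horizon. So Proposition
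\ref{prop:resolvent} (i) applies with $\lambda=\lambda_{k+1}$. On the part of
$A_{k+1}$ inside the given event, $X_{N_{k+1}}$ has a density at most
$\lambda u$. Split this part according to the covering of
$\mathcal B(\Gamma')$. The claim for $k+1$ follows from the monotonicity of
the dual norm and \eqref{eq:compare}.

The second bound of Proposition \ref{prop:resolvent} (i) now gives
\[
  5^{-k-1}\varpi\le\P(A_{k+1})
  \lesssim(\mathcal N\kappa)^kR^{-k/2}\|g\|_{*,\Gamma}.
\]
Fixing $R>(5\mathcal N\kappa)^2$ and letting $k\to\infty$ gives a
contradiction.

Under (B), finitely many regenerations would imply $L_n/n\to1$ and so
$n\eta_n\to0$. But we have just shown that there are almost surely infinitely
many regenerations on $\Omega_A$.
\end{proof}

Let $T_1<T_2<\cdots$ be the regeneration times after $n_0$, so that
$T_i\ge i$. Tour $i$ consists of the times $T_i<k\le T_{i+1}$ and has length
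$\tau_i\defeq T_{i+1}-T_i$. Complete it from time $T_i+1$, with centre
$\Gamma=\Gamma_{-1}=\Sigma_{T_i}$ and horizon
\[
  H_i\defeq T_i\ \text{ under (A)},\qquad
  H_i\defeq L_{T_i}(\log T_i)^{1/8}\ \text{ under (B)}.
\]
For large $n_0$ this is a local tour with speed $c/H_i$. The tour and its
completion coincide if either has length at most $H_i$. Let $\E_i$ be the
conditional expectation given $T_i$, the process up to time $T_i$ and the
earlier completions. Under $\E_i$, Proposition \ref{prop:resolvent} (ii)
applies with $\lambda=1/H_i$. We write $Y_i$, $Z_i$, $m_i$, $\varphi_i$ and
$\psi_i$ for the quantities appearing in it.

Call a measurable function $f(x,\Sigma)$ \emph{regular} if it is bounded and
$\rho$-Lipschitz in $\Sigma$, uniformly in $x$. Put
$\bar f(x,\Sigma)\defeq f(x,\Sigma)-\pi(f(\cdot,\Sigma))$. We shall prove in
both cases that, almost surely,
\begin{equation}
  \sum_{k=n}^{n'}\eta_{k+1}\bar f(X_k,\Sigma_k)
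  =o(1)\Big(1+\sum_{k=n}^{n'}\eta_{k+1}\Big)
  \qquad\text{for regular }f.
  \label{eq:averaging}
\end{equation}
In statements of this form, $o(1)$ tends to zero as the lower limit of
summation tends to infinity, uniformly in the upper limit.

\subsection{Averaging under (A)}

\begin{proof}[Proof of Theorem \ref{th:main} (ii) and of
\eqref{eq:averaging} under (A)]
Let $V\ge1$ be integrable. By \eqref{eq:log} and \eqref{eq:phi-zero},
$\varphi_i\to0$ at a deterministic rate. By \eqref{eq:mean}, for all $i$
beyond a deterministic index,
\begin{equation}
  m_i/2\le\E_i[Y_i(1)]\le\E_i[\min\{\tau_i,T_i\}].
  \label{eq:m-lower}
\end{equation}
By \eqref{eq:compare} and \eqref{eq:log},
$T_{i+1}K_{\Sigma_{T_{i+1}}}\ge(1+\tau_i/T_i)^{1/2}\,T_iK_{\Sigma_{T_i}}$.
The monotonicity of $\varphi$ and \eqref{eq:phi-psi} then give, on every path,
\[
  \varphi_i-\varphi_{i+1}\ge\tfrac14\psi_i\min\{1,\tau_i/T_i\}.
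\]
The left hand side sums to at most $\pi(V)$. Taking expectations and using
\eqref{eq:m-lower}, we see that the terms $\E[m_i\psi_i/T_i]$ have a finite
sum over large $i$. By \eqref{eq:second},
\begin{equation}
  \E\sum_i\min\{1,Z_i/T_i\}^2<\infty .
  \label{eq:square}
\end{equation}
So almost surely $\sum_i(Z_i/T_i)^2$ has a finite tail, all but finitely many
tours equal their completions, and $T_{i+1}/T_i\to1$.

Let $f_i$ be functions determined at time $T_i$, with $|f_i|\le V$ and
$\pi(f_i)=0$. By \eqref{eq:telescope} and \eqref{eq:square}, the martingale
$\sum_i(Y_i(f_i)-\E_i[Y_i(f_i)])/T_i$ is bounded in $L^2$. Kronecker's lemma
gives
\[
  \sum_{j\le i}\big(Y_j(f_j)-\E_j[Y_j(f_j)]\big)=o(T_i).
\]
The same holds with $1$ in place of $f_j$, so \eqref{eq:m-lower} implies
$\sum_{j\le i}m_j=O(T_i)$. By \eqref{eq:mean}, $\E_j[Y_j(f_j)]=o(m_j)$, and
therefore $\sum_{j\le i}Y_j(f_j)=o(T_i)$. For large $j$, the undiscounted sum
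of $f_j(X_k)$ over tour $j$ differs from $Y_j(f_j)$ by at most $Z_j^2/T_j$.
These errors sum to $o(T_i)$, again by Kronecker's lemma. An unfinished tour
contributes at most $Z_i=o(T_i)$.

Taking $f_i=f-\pi(f)$ and $V=1+|f-\pi(f)|$ proves Theorem \ref{th:main} (ii).
For regular $f$, take $f_i=\bar f(\cdot,\Sigma_{T_i})$ and a constant $V$. The
matrix moves by $o(1)$ during tour $i$, so
$\sum_{k\le n}\bar f(X_k,\Sigma_k)=o(n)$. Since $\eta_n$ is non-increasing,
summation by parts bounds the left hand side of \eqref{eq:averaging} by
$o(1)(2n\eta_{n+1}+\sum_{k=n}^{n'}\eta_{k+1})$.
\end{proof}

\subsection{Averaging under (B)}

We use a standard exponential martingale bound.

\begin{lemma}
\label{lem:martingale}
Let $(\Delta_j)$ be martingale differences with $|\Delta_j|\le\delta_j$ and
with conditional variances at most $\delta_jb_j$. Suppose that $b_j\ge0$ is
predictable, and that $\delta_j$ is deterministic, non-increasing and
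$o(1/\log j)$. Then almost surely
$\sum_{j=i}^{i'}\Delta_j=o(1)(1+\sum_{j=i}^{i'}b_j)$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and $i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the
process $\exp(\epsilon\delta_i^{-1}\sum_{j=i}^{i'}(\pm\Delta_j-\epsilon b_j))$
is a supermartingale in $i'$. So the sum in the exponent ever exceeds
$\epsilon$ with probability at most $e^{-\epsilon^2/\delta_i}$, which is
summable in $i$.
\end{proof}

\begin{lemma}
\label{lem:thin}
Under (B), $\inf_n\varepsilon(\Sigma_n)L_n>0$ almost surely.
\end{lemma}

\begin{proof}
Let $N(n,n')$ count the regenerations in $[n,n')$. The terms $1/L_k$ within
one tour sum to at most one plus the increase of $\log L_k$ over that tour.
Hence
\[
  \sum_{n\le k<n'}\frac1{L_k}\le N(n,n')+1+\log n' .
\]
The conditional probability of a regeneration at time $k$ is at most
$\varepsilon(\Sigma_k)$, so
$\exp(N(n,n')-2\sum_{n\le k<n'}\varepsilon(\Sigma_k))$ has mean at most one.
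By the Borel--Cantelli lemma, almost surely for all large $n'$ and all $n<n'$,
\[
  N(n,n')\le2\sum_{n\le k<n'}\varepsilon(\Sigma_k)+3\log n' .
\]
Suppose that $n$ is large and $\varepsilon(\Sigma_k)L_k<1/4$ throughout
$[n,n')$. The two displays give $\sum_{n\le k<n''}1/L_k\le10\log n''$ for
every $n''\in(n,n']$. Summing \eqref{eq:speed} and (B) over the blocks
$[n^{2^j},n^{2^{j+1}})$ yields
$\rho(\Sigma_n,\Sigma_{n'})\lesssim(\log n)^{-1/4}$. So $\varepsilon(\Sigma_k)$
changes by a bounded factor during any such run, while $L_k$ does not
decrease. A single step also changes $\varepsilon(\Sigma_k)$ by a bounded
factor, and the claim follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:averaging} under (B) and of Theorem
\ref{th:main} (iii)]
We may assume $|\bar f|\le1$. Take $V=1$,
$f_i\defeq\bar f(\cdot,\Sigma_{T_i})$ and $\hat\eta_i\defeq\eta_{T_i+1}$. By
Lemma \ref{lem:thin} and \eqref{eq:phi-zero}, $\varphi_i\to0$. So
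\eqref{eq:mean} gives $\E_i[Y_i(f_i)]=o(1)\E_i[Y_i(1)]$. Moreover,
\[
  \hat\eta_i|Y_i(f_i)|\le\hat\eta_iY_i(1)\le\hat\eta_iH_i
  \le(\log T_i)^{-9/8}.
\]
Apply Lemma \ref{lem:martingale} to the centred versions of
$\hat\eta_iY_i(f_i)$ and of $\hat\eta_iY_i(1)$, with
$b_i=\hat\eta_i\E_i[Y_i(1)]$. It follows that
\begin{equation}
  \sum_{j=i}^{i'}\hat\eta_jY_j(f_j)
  =o(1)\Big(1+\sum_{j=i}^{i'}\hat\eta_jY_j(1)\Big).
  \label{eq:tour-averaging}
\end{equation}

Let $\Phi_i$ and $\Theta_i$ be the sums of $\eta_{k+1}\bar f(X_k,\Sigma_k)$
and of $\eta_{k+1}$ over tour $i$. Call the tour \emph{long} if
$\tau_i>2L_{T_i}$. The $j$th long tour has $T_i\ge L_{T_i}\ge2^{j-1}$. By (B),
\[
  \Theta_i\le(\log T_i)^{-5/4}
  +\sum_{L_{T_i}<l\le L_{T_{i+1}}}\frac1{l(\log l)^{5/4}} .
\]
So $\Theta_i\to0$, and both $\Theta_i$ and $\hat\eta_iY_i(1)$ are summable
over the long tours.

The other tours have $\tau_i/H_i\to0$, so eventually they equal their
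completions. During such a tour, the discount factor stays within
$\tau_i/H_i$ of one, the matrix moves by at most $c\tau_i/H_i$, and the step
size lies between $\hat\eta_{i+1}$ and $\hat\eta_i$. Therefore
\[
  |\Phi_i-\hat\eta_iY_i(f_i)|+|\Theta_i-\hat\eta_iY_i(1)|
  =o(\Theta_i)+O\big((\hat\eta_i-\hat\eta_{i+1})L_{T_i}\big).
\]
The last term is summable, since summation by parts and (B) give
\[
  \sum_i(\hat\eta_i-\hat\eta_{i+1})L_{T_i}
  \le\hat\eta_1L_{T_1}+\sum_{l\ge2}\frac1{l(\log l)^{5/4}} .
\]
So \eqref{eq:tour-averaging} holds with $\Phi_j$ and $\Theta_j$ in place of
$\hat\eta_jY_j(f_j)$ and $\hat\eta_jY_j(1)$. Incomplete tours at the two ends
contribute $o(1)$, and \eqref{eq:averaging} follows.

A bounded function of $x$ alone is regular. Since $1/\eta_k$ is
non-decreasing, summation by parts turns \eqref{eq:averaging} into
\[
  \sum_{k=n}^{n'}\big(f(X_k)-\pi(f)\big)=o(1)\big(n'+1/\eta_{n'+1}\big).
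\]
This gives \eqref{eq:slln} when $\liminf_nn\eta_n>0$.
\end{proof}

\subsection{Stability and convergence}

The last step is the ordinary differential equation method of stochastic
approximation. The use of Sard's theorem follows \cite{benaim}.

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
Let $\Psi$ be $\Psi_1$, $\Psi_2$, or $F$ multiplied by one of countably many
smooth, compactly supported cutoffs, chosen so that on any compact set some
cutoff equals one. In each case, the first two derivatives of
$A\mapsto\Psi(S(I+A)S^T)$ are bounded on $\{\|A\|\le1/2\}$, uniformly in $S$.
Hence
\[
  \vartheta(\Sigma,z)\defeq\frac{D\Psi(\Sigma)[zz^T]}{z^T\Sigma^{-1}z}
\]
is bounded and $\rho$-Lipschitz in $\Sigma$, uniformly in $z\ne0$, and
\[
  \Psi(\Sigma_{k+1})-\Psi(\Sigma_k)
  =\eta_{k+1}(\alpha_{k+1}-\alpha_*)\vartheta(\Sigma_k,S_kU_{k+1})
  +O(\eta_{k+1}^2).
\]
The first term on the right has conditional mean
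$\eta_{k+1}f(X_k,\Sigma_k)$, where
\[
  f(x,\Sigma)\defeq\int\big(\alpha(x,x+z)-\alpha_*\big)
  \vartheta(\Sigma,z)q_\Sigma(z)\ud z .
\]
This function is regular by \eqref{eq:ratio}, and
$\pi(f(\cdot,\Sigma))=b_\Psi(\Sigma)$. Lemma \ref{lem:martingale} and
\eqref{eq:averaging} now give
\begin{equation}
  \Psi(\Sigma_{n'+1})-\Psi(\Sigma_n)
  =\sum_{k=n}^{n'}\eta_{k+1}b_\Psi(\Sigma_k)
  +o(1)\Big(1+\sum_{k=n}^{n'}\eta_{k+1}\Big).
  \label{eq:ode}
\end{equation}
So, for fixed $\delta>0$, the sequence $\Psi(\Sigma_k)$ increases by at most
$o(1)$ over any late stretch on which $b_\Psi(\Sigma_k)\le-\delta$. The same
holds with both signs reversed. By Theorem \ref{th:drift} (i),
$\Psi_1(\Sigma_n)$ is bounded. By Theorem \ref{th:drift} (ii),
$\Psi_2(\Sigma_n)$ is then bounded too. This is stability.

The path thus lies in a compact set $\mathcal K$, and \eqref{eq:ode} holds for
$\Psi=F$. By Sard's theorem, $F(\mathcal Z)$ is a compact null set. If
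$F(\Sigma_n)$ did not converge, it would cross some closed interval disjoint
from $F(\mathcal Z)$ downwards infinitely often, with increments tending to
zero. This contradicts \eqref{eq:ode}, because by Theorem \ref{th:potential}
$b_F$ has a positive lower bound on the part of $\mathcal K$ where $F$ lies in
that interval. So $F(\Sigma_n)$ converges.

Suppose that $\sum_n\eta_n=\infty$ and that $b_F(\Sigma_n)\ge2\delta>0$ for
infinitely many $n$. By uniform continuity and \eqref{eq:speed}, there is an
$s>0$ such that after each large such $n$ we have $b_F(\Sigma_k)\ge\delta$
until the step sizes have summed to $s$. By \eqref{eq:ode}, $F$ increases by
at least $s\delta-o(1)$ each time, a contradiction. Hence
$b_F(\Sigma_n)\to0$, and all limit points of $(\Sigma_n)$ lie in $\mathcal Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cap}]
The step sizes \eqref{eq:cap} satisfy Assumption \ref{a:steps} and (B), so
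stability follows from Theorem \ref{th:main}. For the second part we may take
$\beta\le1$. With $V=1$ and $\Sigma=I$, the solution of \eqref{eq:w} is
$w(x)=1-\E_x[(1+\lambda)^{-\tau}]$. Hence
\[
  \varphi_I(t)\le\E[\min\{1,\tau/t\}]\le t^{-\beta}\E[\tau^\beta].
\]
Choose $\gamma'<\gamma$ with $\gamma'(1+\beta)>1$, and complete the tours with
the horizons $H_i\defeq T_i^{\gamma'}$ instead. Since
$\eta_n\le an^{-\gamma}$, the speed is at most $c/H_i$ for large $i$. By
\eqref{eq:second}, the conditional probability of $\tau_i>H_i$ is
$\lesssim m_i\varphi_i/H_i$. By stability and \eqref{eq:phi-zero}, this is
almost surely $O(i^{-\gamma'(1+\beta)})$. The conditional Borel--Cantelli
lemma gives $L_n=O(n^{\gamma'})$. So $\eta_n=\bar\eta_n$ for large $n$, and
Theorem \ref{th:main} (i) and (iii) complete the proof.
\end{proof}

\end{document}
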